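\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}

\title{An elementary proof of the Bigot--Klein characterization\\ of barycenters in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper deals with the barycenter of a random probability measure in the 2-Wasserstein space. Bigot and Klein gave conditions under which it is the image of a reference measure by the expected optimal transport map. We give a short proof of their theorem, in which the existence of the barycenter, its uniqueness and the minimal value all follow from one inequality that holds for every transport plan. No theorem of optimal transport is used, not even the existence of optimal plans. The argument also gives a variance inequality, and it extends to measures with unbounded support.
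\end{abstract}

\section{Introduction}

We are interested in identifying the mean of a random probability measure on $\RR^d$. Following Fr\'echet \cite{Fre}, a mean, or barycenter, of a random element of a metric space is a point that minimizes the expected squared distance to this element. For the 2-Wasserstein distance $d_{W_2}$, barycenters of finitely many measures were introduced by Agueh and Carlier \cite{AC}. Bigot and Klein \cite{BK} showed that, for certain parametric models, the barycenter of a whole population can be computed by averaging transport maps. Our purpose is to prove their theorem directly from the definition of $d_{W_2}$.

\subsection{A parametric model of random measures}

Let $\Omega \subset \RR^d$ be the closed ball with center $0$ and radius $r>0$, and let $\MM_+(\Omega)$ be the set of Borel probability measures on $\Omega$. We are given a random vector $\btheta$ with density $g$ on a measurable set $\Theta \subset \RR^p$, and a family $(\mu_\theta)_{\theta\in\Theta}$ of absolutely continuous measures in $\MM_+(\Omega)$. A population barycenter of $\mu_{\btheta}$ is a minimizer of
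\[
J(\nu) = \frac12 \int_\Theta d^2_{W_2}(\nu,\mu_\theta)\, g(\theta)\,d\theta, \qquad \nu \in \MM_+(\Omega).
\]
Fix an absolutely continuous reference measure $\mu_0 \in \MM_+(\Omega)$, let $T_\theta$ be the optimal map from $\mu_0$ to $\mu_\theta$, and put
\[
\bar T(x) = \int_\Theta T_\theta(x)\,g(\theta)\,d\theta, \qquad \bar\mu = \bar T \# \mu_0,
\]
where $\#$ denotes the push-forward.

\subsection{Main result and idea of the proof}

The main theorem of \cite{BK}, restated as Theorem \ref{theo:main} below, says informally the following. If the maps $T_\theta\circ\bar T^{-1}$ are gradients of convex functions $\bar\phi_\theta$ whose average is $\frac12|x|^2$, then $\bar\mu$ is the unique population barycenter.

To prove it, we compare the cost of sending a point $y=\nabla\bar\phi_\theta(x)$ to an arbitrary point $z$ with the cost of sending it back to $x$. Up to terms that vanish on averaging over $\theta$, the difference is the height of $\bar\phi_\theta(z)$ above the tangent plane at $x$. For any vector $h$, this height is at least $|\langle h,z-x\rangle|$ minus a second difference, with step $h$, of a Lipschitz function of $y$. Since $y$ has a density, a change of variable shows that the second difference has mean $o(|h|)$. Taking $h$ small, every $\nu\neq\bar\mu$ is therefore strictly worse than $\bar\mu$.

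\subsection{Related work} \label{sec:litt}

The proof in \cite{BK} obtains existence from Prokhorov's theorem and uniqueness from the strict convexity of $J$. It then establishes strong duality for the barycenter problem, through the inf-convolution of a continuum of functionals, and solves the dual problem.

The shortest proof that we can assemble from the literature has two separate halves. The first shows that $\bar\mu$ is a minimizer by averaging the tangent inequalities of the potentials, which is weak duality. This idea is not ours. It rests on the optimality criterion of Knott and Smith \cite{KS}, and it underlies \cite[Proposition 3.8]{AC} for finite families, and \cite[Theorem 5]{ZP} and \cite[Theorem 6]{CMRS} for populations.

The second half shows that there is no other minimizer, and it is the one that needs the theory of optimal transport. One uses either the strict convexity of $\nu\mapsto d^2_{W_2}(\nu,\mu_\theta)$, which is deduced from Brenier's theorem \cite{Bre} (see \cite[Theorem 2.9]{ABCM11} and \cite{Pass}), or the equality case in the dual problem, as in \cite[Proposition 3.5]{AC}. Both routes need the existence of optimal plans and the almost everywhere differentiability of convex functions. Uniqueness also follows from the variance inequalities of Chewi, Maunu, Rigollet and Stromme \cite[Theorem 6]{CMRS} and of Carlier, Delalande and M\'erigot \cite[Theorem 2.1]{CDM}, but only under hypotheses that are not made in \cite{BK}. The former requires strongly convex potentials, and the latter densities bounded above and below on regular supports.

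Our proof is closest to that of \cite{CMRS}, from which we take the idea of keeping the remainder in the tangent inequality. We replace strong convexity by Lemma \ref{lem:key}, which holds for every density and takes two displayed lines to prove. The second half is then no longer needed, and neither are compactness arguments, optimal plans, Brenier's theorem and almost everywhere differentiability. The tools that remain are the Fubini--Tonelli theorem, conditional distributions, and the continuity of translations in $L^1(\RR^d)$.

Lower bounds on this remainder without strong convexity have been studied for other purposes. We refer to Carlier \cite{Car} and, for the stability of optimal maps and plans, to Ford \cite{Ford}, Ruan \cite{Ruan}, and Wang and Wang \cite{WW}. The last paper uses densities of bounded variation and regularized potentials, and it also describes a sharp estimate of M\'erigot for bounded densities. Lemma \ref{lem:key} is an elementary estimate of the same kind. What we claim is the simplification that it brings, and not a new stability rate.

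\subsection{Organisation of the paper}

Section \ref{sec:def} states the assumptions and checks that the integrals we use are well defined. The key inequality is proved in Section \ref{sec:key}, and the theorem in Section \ref{sec:main}. Section \ref{sec:beyond}, which is not needed for the theorem, treats unbounded supports.

\section{Definitions and assumptions} \label{sec:def}

\subsection{Notation and hypotheses}

Bold letters denote random objects, $e_1,\dots,e_d$ is the canonical basis of $\RR^d$, and $\|\cdot\|_1$ is the norm of $L^1(\RR^d)$. With $\Pi(\mu,\nu)$ the set of probability measures with marginals $\mu$ and $\nu$, we set
\[
d^k_{W_k}(\mu,\nu) = \inf_{\gamma\in\Pi(\mu,\nu)} \int |y-z|^k\,d\gamma(y,z), \qquad k=1,2.
\]
Since $|\int f\,d\mu-\int f\,d\nu|\le d_{W_1}(\mu,\nu)$ for every 1-Lipschitz function $f$, one has $d_{W_1}(\mu,\nu)>0$ when $\mu\ne\nu$. We write $\Omega_0$ and $\Omega_\theta$ for the supports of $\mu_0$ and $\mu_\theta$, and $\bar\Omega=\bar T(\Omega_0)\subset\Omega$. The hypotheses of \cite[Theorem 5.1]{BK} are the two below, together with the positivity of $g$, which we do not need.

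\begin{ass} \label{ass:dens}
The map $\theta\mapsto\mu_\theta$ is measurable from $\Theta$ to $(\MM_+(\Omega),d_{W_2})$, and each $\mu_\theta$ has a density $q_\theta\in L^1(\RR^d)$.
\end{ass}

\begin{ass} \label{ass:maps}
For every $\theta\in\Theta$:
\begin{enumerate}
\item[(i)] $T_\theta:\Omega_0\to\Omega_\theta$ is a $C^1$ diffeomorphism;
\item[(ii)] $\bar T:\Omega_0\to\bar\Omega$ is a $C^1$ diffeomorphism;
\item[(iii)] $\bar T_\theta:=T_\theta\circ\bar T^{-1}$ coincides on $\bar\Omega$ with the gradient of a lower semi-continuous convex function $\bar\phi_\theta:\Omega\to\RR$.
\end{enumerate}
Moreover, for every $x\in\Omega$, the function $\theta\mapsto\bar\phi_\theta(x)$ is integrable for $g(\theta)d\theta$, and
\begin{equation} \label{eq:norm}
\int_\Theta \bar\phi_\theta(x)\,g(\theta)\,d\theta=\frac12|x|^2 .
\end{equation}
\end{ass}

From (i) and (ii) we only retain that the maps $\bar T_\theta:\bar\Omega\to\Omega$ are defined on a Borel set carrying $\bar\mu$, and that $\bar T_\theta\#\bar\mu=T_\theta\#\mu_0=\mu_\theta$. Condition (iii) gives the tangent inequality
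\begin{equation} \label{eq:tangent}
\bar\phi_\theta(z)\ge\bar\phi_\theta(x)+\langle\bar T_\theta(x),z-x\rangle, \qquad x\in\bar\Omega,\ z\in\Omega .
\end{equation}

\subsection{About measurability and integrability} \label{sec:meas}

The following routine checks justify our use of Fubini's theorem. A convex function is continuous on the open ball. Hence $\bar\phi_\theta((1-\frac1k)x)$ is continuous in $x\in\Omega$ and measurable in $\theta$, and so it is jointly measurable. As $k\to\infty$ it tends to $\bar\phi_\theta(x)$, by convexity and lower semi-continuity. Thus $\bar\phi_\theta(x)$ is jointly measurable. So is $\bar T_\theta(x)$, because $\langle\bar T_\theta(x),z-x\rangle$ is a limit of difference quotients of $\bar\phi_\theta$ for each $z\in\{0,re_1,\dots,re_d\}$.

Fix $x_0\in\bar\Omega$. By \eqref{eq:tangent}, $\bar\phi_\theta\ge\bar\phi_\theta(x_0)-2r^2$ on $\Omega$, and this lower bound is integrable for $g(\theta)d\theta$. Tonelli's theorem and \eqref{eq:norm} then show that, for every $\nu\in\MM_+(\Omega)$,
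\begin{equation} \label{eq:zero}
\int_\Theta\int_\Omega u_\theta\,d\nu\; g(\theta)\,d\theta=0, \qquad\text{where } u_\theta(x)=\frac12|x|^2-\bar\phi_\theta(x),
\end{equation}
and that this double integral converges absolutely.

\section{A translation inequality} \label{sec:key}

The next lemma bounds from below the mean height of a function above a supporting plane whose slope has a density.

\begin{lem} \label{lem:key}
Let $\phi:\Omega\to\RR$ be a Borel function, and let $\bX,\bY,\bZ$ be random vectors in $\Omega$ such that, almost surely,
\[
\bD(z):=\phi(z)-\phi(\bX)-\langle\bY,z-\bX\rangle\ge0 \quad\text{for all } z\in\Omega .
\]
If $\bY$ has a density $q$, then for every $h\in\RR^d$,
\[
\EE\,\bD(\bZ)\ \ge\ \EE\,|\langle h,\bZ-\bX\rangle|-r|h|\,\|q(\cdot+h)-q\|_1 .
\]
\end{lem}

\begin{proof}
For $y\in\RR^d$, let $\psi(y)=\sup_{z\in\Omega}\{\langle y,z\rangle-\phi(z)\}$. The hypothesis says that $\psi(\bY)=\langle\bY,\bX\rangle-\phi(\bX)$. Being finite at some point and a supremum of $r$-Lipschitz functions, $\psi$ is $r$-Lipschitz. Taking $z=\bZ$ in the definition of $\psi(\bY+h)$ and $z=\bX$ in that of $\psi(\bY-h)$, or the other way round, gives
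\begin{equation} \label{eq:second}
\psi(\bY+h)+\psi(\bY-h)-2\psi(\bY)\ \ge\ |\langle h,\bZ-\bX\rangle|-\bD(\bZ).
\end{equation}
After the change of variable $y\to y+h$ in $\int(\psi(y-h)-\psi(y))\,q(y)\,dy$, the expectation of the left-hand side is
\begin{equation} \label{eq:parts}
\int_{\RR^d}\big(\psi(y+h)-\psi(y)\big)\big(q(y)-q(y+h)\big)\,dy\ \le\ r|h|\,\|q(\cdot+h)-q\|_1 ,
\end{equation}
which proves the lemma.
\end{proof}

\section{Characterization of the population barycenter} \label{sec:main}

We can now prove the theorem of Bigot and Klein.

\begin{theo}[{\cite[Theorem 5.1]{BK}}] \label{theo:main}
Under Assumptions \ref{ass:dens} and \ref{ass:maps}, the measure $\bar\mu=\bar T\#\mu_0$ is the unique minimizer of $J$ on $\MM_+(\Omega)$, and the minimal value is
\begin{equation} \label{eq:value}
V:=\frac12\int_{\bar\Omega}\int_\Theta|\bar T_\theta(x)-x|^2\,g(\theta)\,d\theta\,d\bar\mu(x).
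\end{equation}
\end{theo}

\begin{proof}
Let $\nu\in\MM_+(\Omega)$ and $w=d_{W_1}(\nu,\bar\mu)$. By Section \ref{sec:meas}, for $g(\theta)d\theta$-almost every $\theta$ the function $u_\theta$ is integrable for $\nu$ and for $\bar\mu$, and we may set
\[
\Delta_\theta=\frac12 d^2_{W_2}(\nu,\mu_\theta)-\frac12\int|\bar T_\theta(x)-x|^2\,d\bar\mu(x)-\int u_\theta\,d(\nu-\bar\mu).
\]

\noindent a) Fix such a $\theta$, and let $\gamma\in\Pi(\mu_\theta,\nu)$ be arbitrary. Draw $\bX$ with law $\bar\mu$, so that $\bY=\bar T_\theta(\bX)$ has law $\mu_\theta$. Then draw $\bZ$ conditionally on $\bY$ so that $(\bY,\bZ)$ has law $\gamma$. By \eqref{eq:tangent}, Lemma \ref{lem:key} applies with $\phi=\bar\phi_\theta$. Expanding the squares gives
\begin{equation} \label{eq:identity}
\frac12|\bY-\bZ|^2-\frac12|\bY-\bX|^2-u_\theta(\bZ)+u_\theta(\bX)=\bD(\bZ).
\end{equation}
Since $\EE|\bZ-\bX|\ge w$, there is an index $i$ such that $\EE|\langle e_i,\bZ-\bX\rangle|\ge w/d$. Take expectations in \eqref{eq:identity}, apply the lemma with $h=te_i$, and take the infimum over $\gamma$. This yields, for every $t\ge0$,
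\begin{equation} \label{eq:main}
\Delta_\theta\ \ge\ t\Big(\frac wd-r\,\omega_\theta(t)\Big), \qquad\text{where } \omega_\theta(t)=\max_{1\le j\le d}\|q_\theta(\cdot+te_j)-q_\theta\|_1 .
\end{equation}

\noindent b) Taking $t=0$ shows that $\Delta_\theta\ge0$. If $\nu\ne\bar\mu$, then $w>0$, while $\omega_\theta(t)\to0$ as $t\to0$ by continuity of translations in $L^1(\RR^d)$. Taking $t>0$ small then shows that $\Delta_\theta>0$. By \eqref{eq:zero} and Fubini's theorem,
\begin{equation} \label{eq:average}
J(\nu)-V=\int_\Theta\Delta_\theta\,g(\theta)\,d\theta .
\end{equation}
Hence $J(\nu)\ge V$, with strict inequality if $\nu\ne\bar\mu$. Finally $J(\bar\mu)\le V$, because $(\mathrm{id},\bar T_\theta)\#\bar\mu$ belongs to $\Pi(\bar\mu,\mu_\theta)$.
\end{proof}

Let us comment on the role of the assumptions. The proof uses neither the smoothness in (i) and (ii) nor the injectivity of $T_\theta$. It also needs no regularity of the supports, whose boundaries may carry mass.

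The densities $q_\theta$ serve only for uniqueness, and it is enough that they exist for a set of parameters of positive probability. They cannot be dropped altogether. In the plane, take the potentials $x_1^2$ and $x_2^2$, each with probability $\frac12$. Two measures on the ball of radius $r/2$ with the same coordinate marginals have the same images under the two gradients. By the case $t=0$ of the proof, which uses only $\bD\ge0$, both are barycenters of these images.

Condition \eqref{eq:norm} is used on the whole of $\Omega$, since $\nu$ may put mass anywhere. In general, a measure whose optimal maps average to the identity almost everywhere need not be a barycenter, see \cite[Example 3.1]{ABCM16}.

Finally, \eqref{eq:main} measures the growth of $J$ away from its minimizer. The next statement applies for instance to densities of bounded variation on $\RR^d$.

\begin{coro}
Suppose that Assumptions \ref{ass:dens} and \ref{ass:maps} hold, and let $B>0$. If $\omega_\theta(t)\le Bt$ for all $t\ge0$ and all $\theta$ in a set of probability $\alpha$, then
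\[
J(\nu)-J(\bar\mu)\ \ge\ \frac{\alpha}{4d^2rB}\,d^2_{W_1}(\nu,\bar\mu) \qquad\text{for all }\nu\in\MM_+(\Omega).
\]
\end{coro}

\begin{proof}
In \eqref{eq:main}, take $t=w/(2drB)$ on this set and $t=0$ elsewhere, and use \eqref{eq:average}.
\end{proof}

\section{Measures with unbounded support} \label{sec:beyond}

Bigot and Klein end their paper by asking how their arguments could be adapted to measures that are not compactly supported. Optimality criteria in that setting are now known, see e.g.\ \cite{CMRS}. We conclude by showing that the proof above needs only a truncation. Let $\MM_2(\RR^d)$ be the set of probability measures on $\RR^d$ with finite second moment.

\begin{prop}
Let $\bar\mu\in\MM_2(\RR^d)$ be carried by a Borel set $\bar\Omega$. Let $\bar\phi_\theta:\RR^d\to\RR$ be convex functions, differentiable at every point of $\bar\Omega$, such that $\theta\mapsto\bar\phi_\theta(x)$ is integrable for $g(\theta)d\theta$ and \eqref{eq:norm} holds, for every $x\in\RR^d$. Put $\bar T_\theta=\nabla\bar\phi_\theta$ and $\mu_\theta=\bar T_\theta\#\bar\mu$. Suppose that Assumption \ref{ass:dens} holds with $\MM_2(\RR^d)$ in place of $\MM_+(\Omega)$, and that
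\[
\int_\Theta\int|y|^2\,d\mu_\theta(y)\,g(\theta)\,d\theta<\infty .
\]
Then $\bar\mu$ is the unique minimizer of $J$ on $\MM_2(\RR^d)$, and the minimal value is \eqref{eq:value}.
\end{prop}

\begin{proof}
Joint measurability is obtained as in Section \ref{sec:meas}. By the moment condition and Tonelli's theorem, there is $x_0\in\bar\Omega$ such that $|\bar T_\theta(x_0)|$ is integrable for $g(\theta)d\theta$. The lower bound $\bar\phi_\theta(z)\ge\bar\phi_\theta(x_0)-|\bar T_\theta(x_0)|\,|z-x_0|$ then gives \eqref{eq:zero}, with $\RR^d$ in place of $\Omega$, for every $\nu\in\MM_2(\RR^d)$. With the notation of the proof of Theorem \ref{theo:main}, the relations \eqref{eq:identity}, \eqref{eq:average}, $\Delta_\theta\ge0$ and $J(\bar\mu)\le V$ hold as before. It remains to show that $\Delta_\theta>0$ when $\nu\ne\bar\mu$.

Let $r=\frac4w\int|x|^2\,d(\nu+\bar\mu)(x)$, which does not depend on $\gamma$, and let $A$ be the event $\{|\bX|\le r,\ |\bZ|\le r\}$. Then
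\[
\EE\big(|\bZ-\bX|\,\mathbf 1_{A^c}\big)\le\frac1r\,\EE\big((|\bX|+|\bZ|)^2\big)\le\frac w2,
\qquad\text{so that}\qquad
\EE\big(|\bZ-\bX|\,\mathbf 1_{A}\big)\ge\frac w2 .
\]
Define $\psi$ as in Lemma \ref{lem:key}, with the supremum taken over the closed ball of radius $r$. Inequality \eqref{eq:second} holds on $A$. Outside $A$, its left-hand side is nonnegative because $\psi$ is convex, and $\bD(\bZ)\ge0$. Hence \eqref{eq:second} holds everywhere once $|\langle h,\bZ-\bX\rangle|$ is multiplied by $\mathbf 1_A$. The computation \eqref{eq:parts} is unchanged, since $\psi$ is $r$-Lipschitz and $\bY$ is integrable. We obtain \eqref{eq:main} with $w/2$ in place of $w$, and therefore $\Delta_\theta>0$.
\end{proof}

\end{document}
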